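# A Short Proof of the Property-Based Taxonomy of Clustering Functions

Claude

*Autonomous unpublished manuscript*

Ackerman, Ben-David and Loker [1] classify the standard clustering functions by eleven properties. We take this taxonomy to be their main theorem and give it a short, complete proof, which covers all seven numbered theorems of their supplement [2]. Section 1 recalls the properties, Section 2 describes the functions, and Section 3 contains the proofs. Their separate study of Lloyd heuristics is not treated.

The main saving is in the negative results. The supplement uses four data sets to prove five failures of the cut objectives. Here one four-point path gives all nine failures of these objectives. One six-point path replaces the appeal to Kleinberg's inconsistency theorem and gives every failure of the other objectives. With one example for linkage, this also settles the thirteen failures of hierarchy and order invariance that [2] asserts without examples. The positive results condense known arguments. For Theorem 1 we shorten the proof in [2], but claim no real improvement on Kleinberg [6].

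## 1 Definitions of properties

Let $X$ be a set of $n$ points. A *distance function* $d$ is symmetric, zero on the diagonal and positive elsewhere. The triangle inequality is not required. A *similarity function* $s$ is symmetric and non-negative. A *$k$-clustering* is a partition of $X$ into $k$ non-empty clusters, and a *clustering function* outputs one when given the data and $k$. We abbreviate $\{\{1,2\},\{3,4\}\}$ to $12|34$.

### 1.1 Invariance

Isomorphism, scale and order invariance come from [3], [6] and [5], respectively.

**Definition 1.** *A function is* isomorphism invariant *if it commutes with relabelling the points. It is* scale invariant *if multiplying the data by a positive constant leaves its outputs unchanged. It is* order invariant *if its outputs depend only on how the pairwise values compare with one another.*

### 1.2 Consistency

Kleinberg's consistency [6] was split into two halves in [3]. Relative to a clustering $C$, an *inner change* only lowers within-cluster distances, and an *outer change* only raises between-cluster distances. For similarities the directions are reversed, and $s(x,x)$ counts as a within-cluster value.

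**Definition 2.** *A function is* inner consistent *(*outer consistent*) if an output $C$ remains an output after every inner (outer) change relative to $C$. It is* consistent *if this holds when both kinds of change are made together.*

### 1.3 Richness properties

These variants of Kleinberg's richness are from [10], [3] and [1].

**Definition 3.** *A function has one of the following properties if, for every $k$-clustering $C$ of every $X$, it has $C$ as its only output:*

- Richness: *for some data on $X$.*
- Outer richness: *for any given positive within-cluster values and suitable between-cluster values.*
- Inner richness: *for any given between-cluster values and suitable within-cluster values.*
- Threshold richness: *whenever within-cluster distances are at most $a$ and between-cluster distances are at least $b$, for suitable $0<a<b$ depending on $C$. For similarities, between-cluster values are at most $a$, within-cluster values are at least $b$, and $a=0$ is allowed.*

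### 1.4 Hierarchy and locality

Both formalizations are from [3].

**Definition 4.** *A function is* hierarchical *if on every data set it has outputs for $k=1,\dots,n$, each refining the previous one. It is* local *if every non-empty subfamily $C'$ of an output is an output for $k=|C'|$ on the data restricted to $\bigcup C'$.*

Ties are left unspecified in [2]. We count the result of any way of resolving them as an output, so without ties the definitions are the usual ones. None of our counterexamples depends on how ties are resolved.

## 2 Clustering functions

### 2.1 Linkage-based clustering

A *run* starts from singletons and merges two clusters of least linkage value until $k$ clusters remain. For *single*, *average* and *complete* linkage, the value of $A,B$ is respectively the minimum, mean and maximum of $d$ on $A\times B$.

### 2.2 Objective-based clustering

The other functions minimize a loss $L(C)=\sum_{A\in C}f(A)$. Put $\operatorname{cut}(A)=\sum_{x\in A,\,y\notin A}s(x,y)$ and $\operatorname{vol}(A)=\sum_{x,y\in A}s(x,y)$.

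| Function | $f(A)$ | $e$ |
|---|---|---|
| Min-sum | $\sum_{\{x,y\}\subseteq A}e(x,y)$ | $d$ |
| $k$-means | $\frac{2}{\lvert A\rvert}\sum_{\{x,y\}\subseteq A}e(x,y)$ | $d^2$ |
| $(k,g)$-centroid | $\min_{c\in A}\sum_{x\in A}e(x,c)$ | $g\circ d$ |
| Ratio cut | $\operatorname{cut}(A)/\lvert A\rvert$ | |
| Normalized cut | $\operatorname{cut}(A)/\operatorname{vol}(A)$ | |

We call the first three the *distance objectives*. The function $g$ is non-decreasing. The choice $g(t)=t$ gives *$k$-median*, and $g(t)=t^2$ gives *centroid $k$-means*. The usual definition picks the centres before the partition, which is the same joint minimization in the other order.

We set $0/0=0$ and $t/0=\infty$ for $t>0$. The volume is that of [2]. Our proofs also work for the more common volume $\sum_{x\in A,\,y\in X}s(x,y)$.

## 3 Proofs

### 3.1 Property relationships

The first theorem of [2] needs no intermediate distance function. The argument below is the forcing step of Kleinberg's antichain theorem [6, Theorem 3.1], with one interval in place of his two extremal distances.

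**Theorem 1.** *Every rich and consistent single-valued clustering function is threshold rich.*

*Proof.* Given $C$, take $d$ with output $C$, and take $0<a<b$ so that $[a,b]$ contains all non-zero values of $d$. If $d'\le a$ within clusters and $d'\ge b$ between them, then $d'\le d$ within clusters and $d'\ge d$ between them. By consistency, $d'$ has output $C$. □

### 3.2 Taxonomy proofs

**Theorem 2 (the taxonomy of [1, 2]).** *The nine functions below are isomorphism invariant and scale invariant, and have all four richness properties. Their other properties are as follows.*

| | Outer consistent | Inner consistent | Local | Hierarchical | Order invariant |
|---|:-:|:-:|:-:|:-:|:-:|
| Single linkage | ✓ | ✓ | ✓ | ✓ | ✓ |
| Average linkage | ✓ | ✗ | ✓ | ✓ | ✗ |
| Complete linkage | ✓ | ✗ | ✓ | ✓ | ✓ |
| $k$-median, centroid $k$-means, $k$-means | ✓ | ✗ | ✓ | ✗ | ✗ |
| Min-sum | ✓ | ✓ | ✓ | ✗ | ✗ |
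| Ratio cut | ✗ | ✓ | ✗ | ✗ | ✗ |
| Normalized cut | ✗ | ✗ | ✗ | ✗ | ✗ |

No definition in Section 2 refers to labels, and scaling multiplies all compared quantities by one positive factor. This gives the two invariances. Six lemmas give the rest. The first merges the arguments for Theorems 2, 3 and 6 and Lemma 4 of [2]. For a related link between additivity and locality, see [9].

**Lemma 1.** *All distance objectives, for every non-decreasing $g$, are local and outer consistent. Ratio cut and min-sum are inner consistent.*

*Proof.* For a distance objective, $f(A)$ depends only on the distances inside $A$. A cheaper replacement for part of an optimal clustering would therefore make the whole cheaper. This proves locality.

An optimal $C$ stays optimal under any change that fixes its loss and lowers no other loss. Outer changes do this for the distance objectives, and inner changes do it for ratio cut. For min-sum, subtract the sum of all distances from the loss, which leaves the minimizers the same. The loss becomes minus the sum of between-cluster distances, and now inner changes do it as well. □

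Neither operation changes the best centre of a retained cluster or brings a rival centre closer. So the lemma also holds if, where $g$ is flat, points must go to the centre nearest in $d$. It holds for single-valued functions too: order the finite sets once, and of two tied clusterings prefer the one containing the first set on which they differ. Indeed, the changes above create no new minimizers, and this rule ignores shared clusters.

**Lemma 2.** *Ratio cut is not outer consistent, order invariant, hierarchical or local.*

*Proof.* On $\{1,2,3,4\}$ put
$$s(1,2)=6,\qquad s(2,3)=5,\qquad s(3,4)=r\in\{4,2\},$$
with all other similarities zero. Write $\deg x=\operatorname{cut}(\{x\})$. A 3-clustering joins one pair $x,y$ and has loss
$$\sum_z\deg z-\tfrac12\bigl(\deg x+\deg y+2s(x,y)\bigr).$$
The bracket is $29$ for the pair $12$, is $26+r$ for $23$, and is at most $21$ otherwise. So the output is $1|23|4$ for $r=4$ and $12|3|4$ for $r=2$. Lowering $r$ from 4 to 2 is an outer change and preserves order, so the first two properties fail.

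Now fix $r=4$. The losses of $12|34$ and $123|4$ are $5$ and $16/3$. Every other 2-clustering $A|B$ has cut at least 6, and hence loss at least $6(1/|A|+1/|B|)\ge6$. So the output is $12|34$, which $1|23|4$ does not refine.

On $\{1,2,3\}$, the loss of a 2-clustering is $3/2$ times its cut. The output is therefore $12|3$, whereas locality requires $1|23$. □

Normalized cut needs no new example. We attach heavy twins, a device used for one example in [2, Lemma 5]. With variable weights, it simulates the weighted cut objective of Dhillon, Guan and Kulis [4] and gives all five failures at once.

**Lemma 3.** *Normalized cut has none of the five properties in the table.*

*Proof.* Given $(X,s)$ and weights $w(x)>0$, add for each $x$ a twin $x^*$ whose only non-zero similarity is $s(x,x^*)=Mw(x)$. For a clustering $D$ of $X$, let $D^*$ put each twin with its original. Adding twins to a cluster $A$ preserves its cut and makes its volume $2Mw(A)+O(1)$, where $w(A)=\sum_{x\in A}w(x)$. Hence, as $M\to\infty$,
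$$2M\,L(D^*)\longrightarrow R_w(D):=\sum_{A\in D}\frac{\operatorname{cut}(A)}{w(A)}.$$
In particular $L(D^*)\to0$. A clustering that separates some $x$ from $x^*$ has a cluster with cut at least $Mw(x)$ and volume $O(M)$, so its loss stays bounded away from zero. Thus, if $C$ is the only $k$-clustering minimizing $R_w$, then $C^*$ is the only output for all large $M$.

For $w\equiv1$, $R_w$ is the ratio cut, and every optimum in Lemma 2 was unique. Take one $M>6$ large enough for all those instances. Adding twins respects the outer change, order comparisons, refinement relation and restriction used there. So all four failures carry over.

Finally, on $\{1,2,3\}$ raise $w(1)$ from 1 to 2. This only raises $s(1,1^*)$, so it is an inner change relative to the output $(12|3)^*$. Now $R_w$ takes the values $20/3$, $6$ and $44/3$ on $12|3$, $1|23$ and $13|2$. For large $M$ the output becomes $(1|23)^*$. □

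Kleinberg [6] proved that centroid functions are inconsistent, and Zadeh and Ben-David [10] that min-sum is not order invariant. The next example uses neither result.

**Lemma 4.** *Min-sum, $k$-means, $k$-median and centroid $k$-means are neither hierarchical nor order invariant. The last three are not inner consistent.*

*Proof.* We specify $e$, which determines $d$. On $\{1,\dots,6\}$ let $e=1$ on consecutive pairs and $e=2$ on the other pairs. Then $C=123|456$ is the only optimal 2-clustering:

- A cluster of size $m$ has at most $m-1$ consecutive pairs. Its pair sum is thus at least $(m-1)^2$, with equality only for an interval. For sizes $1+5$, $2+4$ and $3+3$, the best min-sum losses are therefore $16,\ 10,\ 8$, and the best $k$-means losses are $32/5,\ 11/2,\ 16/3$.
- The centroid loss is at least 4. Equality requires all four non-centres to be adjacent to their centres, which forces $C$.

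Lower $e(3,4)$ to $1-\varepsilon$, with $\varepsilon>0$ so small that $C$ is still the only optimum. Each of the next three steps starts from these data.

*Hierarchy.* A 5-clustering joins one pair $x,y$ at loss $e(x,y)$. So the output joins 3 and 4, and does not refine $C$.

*Order invariance.* Replace the values $1-\varepsilon,\ 1,\ 2$ by $\delta,\ 1,\ 1+\delta$, with $0<\delta<1$. As $\delta\to0$, $e(3,4)$ tends to 0 and all other pairs tend to 1. In the limit, triples containing both 3 and 4 are strictly cheaper than the other triples, which all cost the same. So $234|156$ beats $C$ for small $\delta$.

*Inner consistency.* Lower $e(1,2)$ to $\varepsilon$ and $e(4,6)$ to 1. Then $12|3456$ beats $C$. The $k$-means losses are $4+\varepsilon/2$ against $4+2\varepsilon/3$, and the centroid losses are $3$ against $3+\varepsilon$. □

The example serves every continuous, unbounded, non-decreasing $g$: choose $d$ with $g\circ d=g(0)+e$, using one preimage for each value. For $k$-means it can be made Euclidean by a standard shift (see [8]). Adding $T$ to $e$ on all pairs adds $T(n-k)$ to every loss, and for large $T$ the points form a nearly regular simplex.

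We turn to linkage. The consistency of single linkage is stated in [6] and proved in [10]. Our counterexample follows the mechanism of [2, Lemma 3].

**Lemma 5.** *The three linkage rows of the table are correct.*

*Proof.* One run gives nested outputs for all $k$. A run ending in $C$ merges only inside clusters of $C$. An outer change fixes the values of these merges and lowers no competing value, while deleting clusters of $C$ only removes competitors of the remaining merges. This gives hierarchy, outer consistency and locality. Single and complete linkage only compare distances, so they are order invariant.

Let $m$ be the least between-cluster distance of $C$, with $m=\infty$ if $k=1$. Single linkage can output $C$ exactly when each cluster is connected by its own pairs of length at most $m$. Indeed, no merge on the way to $C$ can have value above $m$. Conversely, connectivity supplies a within-cluster merge of value at most $m$ until $C$ is reached. Inner changes preserve this condition.

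For the failures, put
$$d(2,3)=2,\quad d(1,2)=3,\quad d(3,4)=4,\quad d(1,3)=7,\quad d(1,4)=d(2,4)=8.$$
Average and complete linkage merge $23$ and then output $123|4$. After the inner change $d(1,2)=1$, both merge $12$ and then output $12|34$. Now raise $d(3,4)$ to 5. This preserves order, but average linkage returns to $123|4$, since $(2+7)/2<5$. □

The last lemma makes explicit the separation idea of Lemmas 1 and 2 and the closing sketch of [2, Section 3.2].

**Lemma 6.** *All nine functions have all four richness properties.*

*Proof.* Fix a $k$-clustering $C$. Any other $k$-clustering $D$ joins some pair that $C$ separates, and separates some pair that $C$ joins.

Leave normalized cut aside, and suppose that the data meet the threshold conditions with $b>n^3a$. A linkage run has a within-cluster merge of value at most $a$ until it reaches $C$, and all other merges have value at least $b$. For a distance objective with $e=d^p$, $p\in\{1,2\}$, and for ratio cut with $p=1$,
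$$L(C)\le n^2a^p<b^p/n\le L(D).$$
For centroids, the last bound holds because a cluster meeting two clusters of $C$ has a point at distance at least $b$ from its centre. So $C$ is the only output. Either threshold can be chosen after the other, and all four properties follow.

For normalized cut, zero between-cluster and positive within-cluster similarities give $L(C)=0<L(D)$. This proves richness, outer richness and threshold richness. Given between-cluster similarities at most $a$, set all within-cluster similarities to $M>n^4a$. Every cluster then has volume between $M$ and $n^2M$, so
$$L(C)\le n^2a/M<1/n^2\le L(D).$$
This proves inner richness and completes the proof of Theorem 2. □

Two conventions of Section 1 are necessary for the normalized cut entries.

- *The threshold $a=0$ must be allowed.* For $0<a<b$ and $C=1234|56$, put $s=a$ between clusters and $s=b$ within them, except that $s(1,2)=s(3,4)=M$. As $M\to\infty$, the loss of $12|3456$ tends to zero, while the cluster $56$ keeps a fixed positive cost.
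- *Self-similarities must be adjustable.* If they are fixed at zero, a singleton cluster with positive cut has infinite cost, and inner richness fails.

Treating all minimizers as outputs, our remaining convention, was suggested for $k$-means in [7].
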